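# Tight Gap-Dependent Regret Bounds for Bandit Submodular Minimization: Best of Both Worlds and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the gap-dependent regret of online submodular minimization with bandit feedback, up to factors polylogarithmic in the ground-set size $n$ and the inverse gap $1/\Delta$. For best-of-both-worlds algorithms, the optimal stochastic regret is $\tilde\Theta(n^2\log T/\Delta)$. A polynomial-time algorithm attains this bound at every horizon, together with $\sqrt T$-type regret against adaptive adversaries. If no adversarial guarantee is required, the optimal asymptotic regret for small gaps is $\tilde\Theta(n^{3/2}\log T/\Delta)$. Both rates exceed the rate $n\log T/\Delta$ of linear costs. This answers the gap-dependent bandit version of a question of Ito (2022): submodular costs are strictly harder than linear ones.

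## 1. Introduction

*Online submodular minimization* is a repeated game on the subsets of $[n]=\{1,\dots,n\}$. In round $t$, a player selects $X_t\subseteq[n]$ and pays $f_t(X_t)$, where $f_t:2^{[n]}\to[0,1]$ is submodular. Under *bandit feedback*, this payment is the only observation. Performance is measured by

$$R_T=\max_{A\subseteq[n]}\mathbf E\Big[\sum_{t=1}^T\big(f_t(X_t)-f_t(A)\big)\Big].\tag{1}$$

A *best-of-both-worlds* (BOBW) algorithm has regret logarithmic in $T$ for i.i.d. costs and keeps a worst-case guarantee for adversarial costs.

**Previous studies** Hazan & Kale (2012) obtained adversarial regret $O(nT^{2/3})$. Through the Lovász extension, the convex bandit algorithm of Bakhtiari et al. (2026) gives $n^{3/2}\sqrt T\,\mathrm{polylog}(nT)$. Ito (2022) gave the first BOBW algorithm. Its stochastic regret is $O(n^3\log T/\Delta^2)$, where $\Delta$ is the suboptimality gap, and his Theorem 5.1 gives a lower bound of $\Omega(n/\Delta)$. For linear costs, a BOBW algorithm with stochastic regret $O(n\log T/\Delta)$ is known (Zimmert et al., 2019).

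**Motivations** Ito left open how to close this gap, and whether submodular costs are any harder than linear ones. A related question is whether adversarial robustness has a price in this problem.

**Contributions** We answer these questions with matching upper and lower bounds (Table 1). Throughout, $\tilde O$ hides factors polylogarithmic in $n$, $1/\Delta$ and the corruption level $C$, but never in $T$.

- From any algorithm with adversarial regret at most $\bar R$, we build one with adversarial regret $O(\bar R)$ and regret $\tilde O((n^2/\Delta+C)\log T)$ in the corrupted stochastic model (Theorem 4.2). There is no further additive term.
- Every algorithm with adversarial regret $\mathrm{poly}(n)T^{1-\Omega(1)}$ has stochastic regret $\Omega(n^2\log T/\Delta)$ once $T\ge\mathrm{poly}(n/\Delta)$ (Theorem 5.1).
- Without an adversarial requirement, the optimal coefficient of $\log T$ is $\tilde\Theta(n^{3/2}/\Delta)$ for $\Delta=O(n^{-1/2})$ (Theorems 4.9 and 5.2). This upper bound is asymptotic, and its algorithm is not efficient.

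*Table 1. Stochastic regret with bandit feedback.*

| Setting | Previous upper bound | Upper bound **[This work]** | Lower bound **[This work]** |
|---|---|---|---|
| Linear, BOBW | $O(n\log T/\Delta)$ | – | – |
| Submodular, stochastic only | $O(n^3\log T/\Delta^2)$ | $\tilde O(n^{3/2}\log T/\Delta)$ | $\Omega(n^{3/2}\log T/\Delta)$ |
| Submodular, BOBW | $O(n^3\log T/\Delta^2)$ | $\tilde O(n^2\log T/\Delta)$ | $\Omega(n^2\log T/\Delta)$ |

The BOBW algorithm learns nested partitions of the ground set from its own iterates and perturbs all their cells at once. Submodularity makes this perturbation as cheap as the few sets that generate the partitions. The $n^{3/2}$ bound rests on a different fact: the level sets of a Gibbs sample for the Lovász extension form a Markov chain.

## 2. Related Work

BOBW algorithms go back to Bubeck & Slivkins (2012), who test a stochastic hypothesis and switch algorithms when it fails. Dann et al. (2023) give a reduction based on candidate actions, whose stochastic bound is governed by the squared worst-case constant of the base algorithm. Our outer loop also uses candidates and tests, but its stochastic bound does not depend on the base algorithm.

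The coefficient of $\log T$ in a structured bandit is characterized by the program of Graves & Lai (1997); see also Combes et al. (2017). Our $n^{3/2}$ bounds amount to evaluating this program in the worst case. For linear bandits, the preprint *The Price of Recovery* (arXiv:2612.50364) constructs a $K$-armed set with equal gaps on which robustness to drift costs a factor $\Omega(\log K)$. Theorem 5.1 is a submodular counterpart of that result. Rajaraman & Han (2026) separate convex from linear bandits in the minimax sense by hiding curvature, and Theorem 5.2 is in a similar spirit.

Several tools are adapted from elsewhere:

- Lemma 4.1 follows the induction of Razborov (1992) for submodular complexity measures.
- Algorithm 1 is an approachability strategy (Blackwell, 1956). Its analysis uses the entropy potential familiar from expander decompositions.
- Lemma 4.10 applies a forward–backward martingale decomposition (Lyons & Zheng, 1988) to a measure also used in tropical sampling (Borinsky, 2023).
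- The recursion in Proposition 4.8 adapts the shrink-wrapping technique for directed minimum cuts (Quanrud, 2025; see also Mosenzon, 2025).

## 3. Problem Setting

The player knows $n$ and $T\ge2$, but neither $\Delta$ nor $C$. Let $\mathbf E_t$ denote expectation given everything before round $t$, and put $\bar f_t=\mathbf E_t[f_t]$.

**Adversarial model** The environment draws a submodular $f_t$ using the past actions, the past costs and its own randomness. Given the past, $f_t$ is independent of the player's randomness in round $t$.

**Stochastic model** The $f_t$ are i.i.d. with mean $\bar f$. For gap-dependent bounds, $\bar f$ has a unique minimizer $X^*$, and $\Delta=\min_{X\ne X^*}\bar f(X)-\bar f(X^*)$.

**Stochastic model with adversarial corruptions (SwA)** For such an $\bar f$, the quantities $C_t=\max_X|\bar f_t(X)-\bar f(X)|$ satisfy $\sum_tC_t\le C$ almost surely. The stochastic model has $C=0$.

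## 4. Proposed Algorithms

### 4.1. Preliminary

Let $V=\{0\}\cup[n]$ and $N=n+1$. A set $S\subseteq V$ is *nontrivial* if $S\ne\emptyset,V$, and $\chi_S$ is its indicator vector. For $x\in\mathbb R^V$, write $\{x\ge u\}=\{i:x_i\ge u\}$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

**Lovász extension** If $g(\emptyset)=g(V)=0$, let $\tilde g(x)=\int_{\mathbb R}g(\{x\ge u\})\,du$. This function is positively homogeneous and is unchanged by adding a constant to $x$. For submodular $g$, the following facts are standard (Bach, 2013):

- $\tilde g$ is convex, and hence subadditive.
- $\tilde g(x\vee x')+\tilde g(x\wedge x')\le\tilde g(x)+\tilde g(x')$.
- Every gradient $y$ of $\tilde g$ satisfies $\langle y,\chi_V\rangle=0$ and $\langle y,\chi_S\rangle\le g(S)$.

**Recentering** For a submodular $f:2^{[n]}\to[0,1]$ and a candidate $Z\subseteq[n]$, put

$$f^Z(B)=f(Z\cup B)+f(Z\setminus B)-2f(Z).$$

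This function is submodular, and

$$f^Z(A\triangle Z)=f(Z\cup A)+f(Z\cap A)-2f(Z)\le f(A)-f(Z).\tag{2}$$

The *lift* of $f$ at $Z$ is the following submodular function on $2^V$:

$$g(S)=f^Z(S\setminus\{0\})+\big(6-f^Z([n])\big)\mathbf 1[0\in S]-6\cdot\mathbf 1[S=V].$$

It vanishes at $\emptyset$ and $V$. Its other values lie in $[-2,2]$ if $0\notin S$, and in $[4,8]$ if $0\in S$. If $Z$ minimizes $f$ with gap $\Delta$, then $g\ge\Delta$ on nontrivial sets. We write $g_t$ for the lift of $\bar f_t$.

**Probes** For nontrivial $S$ and $B=S\setminus\{0\}$, we have

$$g(S)=6\cdot\mathbf 1[0\in S]+f(Z\cup B)+f(Z\setminus B)-f(P)-f(P'),$$

where $(P,P')=(Z,Z)$ if $0\notin S$, and $(P,P')=(\emptyset,[n])$ otherwise. To *probe* $S$, play one of these four sets uniformly at random. Return $Y_t=6\cdot\mathbf 1[0\in S]\pm4f_t(X_t)$, with the sign of the chosen term. To probe a trivial set, play $Z$ and return $0$. Then, for every $f$ with lift $g$,

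$$|Y_t|\le10,\qquad\mathbf E_t[Y_t\mid S]=g_t(S),\qquad\mathbf E_t[f(X_t)-f(Z)\mid S]\le g(S)/4.\tag{3}$$

**Smoothing** The *cells* of a list $\mathcal A$ of subsets of $V$ are the maximal sets that no member of $\mathcal A$ splits. The next lemma shows that the cost of independent noise on the cells does not depend on their number. Proofs not given in the main text are in the appendix.

**Lemma 4.1.** *Let $g$ be submodular with $g(\emptyset)=g(V)=0$. Let $\xi\in[0,1]^V$ be constant on each cell of $\mathcal A$, with i.i.d. values across cells. Then $\mathbf E\,\tilde g(\xi+\sum_{S\in\mathcal A}\chi_S)\le\sum_{S\in\mathcal A}g(S)$.*

### 4.2. Algorithm for the best-of-both-worlds setting

Fix a large absolute constant $c_0$. Constants in $O(\cdot)$ in the proofs do not depend on $c_0$, which is chosen last.

A *run* takes a candidate $Z$, an accuracy $\delta\in(0,1]$, and integers $L\ge c_0\log_2(N/\delta)$ and $D\ge L$. Its parameters are

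$$K=\lceil\log_2(N/\delta)\rceil,\quad r_k=2^{-k},\quad h=\lceil N^2L^9/\delta^2\rceil,\quad H=Dh,\quad M=\min\{D/L,e^L\},$$

$$\gamma=\frac{\delta}{NL^2},\qquad\eta=\frac{\gamma}{DL^2},\qquad p_k=\frac1{r_khL^3},\qquad w=\gamma(\chi_V-N\chi_{\{0\}}).$$

Note that $\eta\gamma H\ge L^3$ and $\delta/(2N)\le r_K\le\delta/N$. Let $\operatorname{clip}_k$ be the projection onto $[-\ell_k,\ell_k]$, where $r_k\sinh\ell_k=M$. Then $\ell_k\le2L-1$.

The run maintains lists $\mathcal A_1\subseteq\dots\subseteq\mathcal A_K$. Let $\mathcal P_k$ be the partition into the cells of $\mathcal A_k$, with $\mathcal P_0=\{V\}$. Let $\Pi_k$ average a vector over each cell of $\mathcal P_k$.

> **Algorithm 1** $\mathrm{Run}(Z,\delta,L,D)$
>
> Let $\mathcal A_K$ consist of the singletons, and let the other lists be empty. Set $U^k=0\in\mathbb R^V$ for $k\in[K]$, and $F_0=0$. For $t=1,\dots,H$:
>
> 1. For each $k$, draw $\xi^k$ constant on the cells of $\mathcal P_k$, with independent values of density $\varrho(a)\propto e^{-L|a-1/2|}$ on $[0,1]$. Put
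> $$z=\sum_kr_k\sinh U^k,\qquad v=\sum_kr_k\Big(\xi^k+\sum_{S\in\mathcal A_k}\chi_S\Big),\qquad x=z+v.$$
> 2. Draw $u$ uniformly from $\min_ix_i+[0,D]$ and $u'$ uniformly from $\min_iv_i+[0,D]$. Put $S_t=\{x\ge u\}$ and $S'_t=\{v\ge u'\}$. Probe $S_t$ to get $Y_t$.
> 3. For $i\in Q\in\mathcal P_k$, let $I_Q=\bigcup_{j\in Q}(x_j-r_k\xi^k_j+[0,r_k])$ and
> $$\hat y^k_i=\frac{DLY_t}{r_k|Q|}\operatorname{sgn}(\xi^k_i-\tfrac12)\,\mathbf 1[u\in I_Q].$$
> Put $d^k=\eta(\Pi_kw-\hat y^k)$ and $W^k=U^k+d^k$.
> 4. For each $k$ independently, with probability $p_k$, append $S_t$ and $S'_t$ to each of $\mathcal A_k,\dots,\mathcal A_K$.
> 5. For each $k$ and each cell $Q$ of the updated $\mathcal P_{k-1}$, find $s$ with $\sum_{i\in Q}\sinh\operatorname{clip}_k(W^k_i-s)=0$. For $i\in Q$, set $U^k_i=\operatorname{clip}_k(W^k_i-s)$ and $e^k_i=W^k_i-s-U^k_i$.
> 6. Put $F_t=F_{t-1}+\eta^{-1}\sum_k\|e^k\|_1$. Stop if $\sum_kr_k|\mathcal A_k|>D/2$.

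Let $\tau_0\le H$ be the last round of the run. In every round, $\operatorname{osc}z\le2KM\le D/4$ and $\operatorname{osc}v\le1+D/2$. Hence the windows in Step 2 cover all nontrivial level sets.

The main algorithm uses a *fallback* algorithm whose adversarial regret is at most $\bar R$ for every horizon up to $T$.

> **Algorithm 2** Best-of-both-worlds algorithm
>
> For stages $j=1,2,\dots$, until round $T$ ends:
>
> 1. Put $\delta=2^{-j}$, $L=\lceil c_0\log_2(N/\delta)\rceil$, $\Gamma=N^2L^{16}/\delta$ and $\rho_j=L^3\Gamma\log T$. If $\rho_j>\bar R$, use the fallback in all remaining rounds.
> 2. In this stage, a run raises an *alarm* and is cut off after its first round $t$ with $\sum_{s\le t}Y_s>\Gamma$ or $(M/D)F_t>\Gamma$.
> 3. *Search.* Set $Z=\emptyset$ and $\delta_i=\max\{\delta,(1-\frac1{64L})^i\}$. For $i=0,\dots,L^2$, execute $\mathrm{Run}(Z,\delta_i,L,L)$. On an alarm, go to the next stage. Otherwise draw $t\in[H]$ uniformly and, if $t\le\tau_0$, replace $Z$ by the action played in round $t$ of that run.
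> 4. *Monitoring.* Set $s^+=s^-=0$. While $2s^-\le s^+$, execute $\mathrm{Run}(Z,\delta,L,2^{s^+-s^-}L)$. Increment $s^+$ if it completes all $H$ rounds without an alarm (a *success*), and increment $s^-$ otherwise.

Outside the fallback, a round takes $n\,\mathrm{polylog}(nT)$ arithmetic operations. Only the partitions, the list lengths and the sums $\sum_{S\in\mathcal A_k}\chi_S$ need to be stored.

**Theorem 4.2.** *Algorithm 2 satisfies*

$$R_T=\begin{cases}O(\bar R)&\text{(Adv. model)}\\[2pt]\tilde O\big(\frac{n^2}{\Delta}\log T\big)&\text{(Sto. model)}\\[2pt]\tilde O\big((\frac{n^2}{\Delta}+C)\log T\big)&\text{(SwA model).}\end{cases}$$

Bakhtiari et al. (2026, Theorem 1) give a polynomial-time algorithm with high-probability regret $n^{3/2}\sqrt T\,\mathrm{polylog}(nT)$ for adaptively chosen $[0,1]$-valued convex losses with subgaussian noise. Applying it to Lovász extensions with threshold rounding gives a fallback with this value of $\bar R$.

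The analysis begins with the estimator. Put $y_t=\mathbf E_t[\nabla\tilde g_t(x)]$, which is well defined because $x$ has a density.

**Lemma 4.3.** *In every round, $\|\mathbf E_t\hat y^k-\Pi_ky_t\|_\infty\le\gamma/(32K)$, $\|d^k\|_\infty\le1$, and $\mathbf E_t(d^k_i)^2=O(\eta\gamma/r_k)$.*

In any environment, a long run with small $F_t$ certifies that $Z$ beats every other set.

**Lemma 4.4.** *For every $B\subseteq[n]$ and every stopping time $1\le\tau\le\tau_0$,*

$$\mathbf E\sum_{t\le\tau}g_t(B)\ge\gamma|B|\,(\mathbf E\tau-H/8)-\mathbf EF_{\tau-1}.$$

In a nearly stochastic environment, this certificate is cheap.

**Lemma 4.5.** *In the SwA model, let $g$ be the lift of $\bar f$, and let $\epsilon\ge0$ be the least number with $g+\epsilon\ge\delta$ on nontrivial sets. Then $\mathrm{Prob}[\tau_0<H]=O(L^{-2})$ and*

$$\mathbf E\sum_{t\le\tau_0}g(S_t)+\frac MD\,\mathbf EF_{\tau_0}\le O\big(L^3\delta h+C+L^{-2}\epsilon H\big).$$

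When $\epsilon=0$, this bound does not depend on $D$. The monitoring runs can therefore double in length at a fixed cost per run, which produces the single factor $\log T$. The next two statements hold conditionally on the past.

**Proposition 4.6.** *In any environment, the expected regret of stage $j$ against any fixed set is $O(\rho_j)$.*

**Proposition 4.7.** *In the SwA model, a stage with $\delta\le\Delta/L^4$ and $C\le N^2/\delta$ is followed by another stage with probability $O(L^{-2/3})$.*

*Proof of Theorem 4.2.* We have $2\rho_j\le\rho_{j+1}\le2^{20}\rho_j$. By Proposition 4.6, the stages with $\rho_j\le\bar R$ cost $O(\bar R)$ in total. The fallback costs at most $\bar R$. This proves the adversarial bound.

In the SwA model, let $j^*$ be the first index from which the hypotheses of Proposition 4.7 always hold. Then $2^{j^*}=\tilde O(1/\Delta+C/N^2)$. For large $c_0$, stage $j^*+m$ is reached with probability at most $2^{-21m}$. Proposition 4.6 now gives $R_T=O(\rho_{j^*})$, which is the claimed bound. □

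### 4.3. Algorithm for the stochastic setting

Without an adversary, the minimizer has to be verified only once. For nonnegative weights $\omega$ on sets, write $\|\varphi\|_\omega^2=\sum_X\omega(X)\varphi(X)^2$.

**Proposition 4.8.** *Let $f:2^{[n]}\to[0,1]$ be submodular with unique minimizer $Z$ and gap $\Delta$. There are weights $\omega\ge0$ of total mass $\mathrm{poly}(n/\Delta)$ such that*

$$\sum_X\omega(X)\big(f(X)-f(Z)\big)=O\Big(\frac{n^{3/2}}{\Delta}\log^5\frac{2n}{\Delta}\Big),$$

*and $\|f-f'\|_\omega\ge1$ for every submodular $f'$ of which $Z$ is not the unique minimizer.*

> **Algorithm 3** Algorithm for the stochastic model
>
> 1. Play every set $\lceil\sqrt{\log T}\rceil$ times. Let $\hat f$ be a $[0,1]$-valued submodular function closest to the empirical means in the maximum norm.
> 2. If $\hat f$ has a minimizer $Z$ with gap at least $1/\log T$, take its weights $\omega$ from Proposition 4.8. Play each $X$ another $n_X=\lceil16\,\omega(X)\log T\rceil$ times, obtaining means $\hat\mu$. If $\|\hat\mu-\hat f\|_\omega<1/2$, play $Z$ until the end.
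> 3. In all other cases, run UCB (Auer et al., 2002) on the $2^n$ sets.

**Theorem 4.9.** *On every fixed stochastic instance, Algorithm 3 has regret $\mathrm{polylog}(T)$. If the instance has gap $\Delta>0$, then $\limsup_{T\to\infty}R_T/\log T=\tilde O(n^{3/2}/\Delta)$.*

The main ingredient of Proposition 4.8 is the following inequality.

**Lemma 4.10.** *Let $q$ be submodular on a ground set of size $d\ge1$, with $q(\emptyset)=0$ and $\lambda|S|\le q(S)\le G$ for some $\lambda>0$. There are weights $m\ge0$ with $\sum_Sm(S)q(S)=d$ and $\sum_Sm(S)\le(1+\log d)/\lambda$ such that the following holds. If $q'$ is submodular, $q'(\emptyset)=0$ and $q'(A)\le-\epsilon<0$, then*

$$\|q-q'\|_m^2=\Omega\Big(\frac{\epsilon}{\sqrt{|A|}\,\log(e+dG/\epsilon)}\Big).$$

*Proof of Theorem 4.9.* Constants here may depend on the instance. Step 1 costs $o(\log T)$, and the sampling in Step 2 always lasts $\mathrm{polylog}(T)$ rounds.

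By Hoeffding's lemma, $\mathbf E\exp(n_X(\hat\mu(X)-\bar f(X))^2)\le2$. Hence, given Step 1, the event $\|\hat\mu-\bar f\|_\omega\ge1/4$ has probability at most $2^{2^n}/T$. Outside this event, committing to $Z$ implies $\|\hat f-\bar f\|_\omega<1$, so $Z$ is optimal. Since UCB has regret $O(\log T)$, the first claim follows.

Now let $\Delta>0$. Except with probability $\exp(-\Omega((\log T)^{1/4}))$, we have $\|\hat f-\bar f\|_\infty\le(\log T)^{-1/8}$. For large $T$ this implies that $Z=X^*$, that all gaps of $\hat f$ and $\bar f$ agree within a factor of two, and that $\|\hat f-\bar f\|_\omega<1/4$. Step 2 then costs $\tilde O(n^{3/2}/\Delta)\log T+O(1)$, and UCB is invoked with probability $o(1)$. All other contributions are $o(\log T)$. □

## 5. Lower Bounds

Both lower bounds use costs that are submodular and $\{0,1\}$-valued in every round.

**Theorem 5.1.** *For every $n$ and $0<\Delta\le1/400$, there is a stochastic instance with gap $\Delta$ with the following property. Every algorithm whose adversarial regret at horizon $T$ is at most $\bar R$, where $\bar R\ge1$, satisfies on this instance*

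$$R_T\ge\frac{n^2}{64800\,\Delta}\Big\lfloor\log_2\frac{\Delta T}{2\bar R}\Big\rfloor.$$

**Theorem 5.2.** *For even $n$ and $0<\Delta\le1/(24\sqrt n)$, there is a stochastic instance with gap $\Delta$ with the following property. If $\alpha<1$ and an algorithm has regret $O(T^\alpha)$ on every fixed stochastic instance, then on this instance*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}=\Omega\Big((1-\alpha)\frac{n^{3/2}}{\Delta}\Big).$$

## 6. Conclusions And Open Questions

Up to polylogarithmic factors, the coefficient of $\log T/\Delta$ is $n$ for linear costs, $n^{3/2}$ for submodular costs, and $n^2$ for submodular costs when adversarial robustness is required.

Three questions remain. Our corruption term is linear in $C$, and we do not know whether a $\sqrt C$ term is compatible with the optimal stochastic rate. It is open whether the $n^{3/2}$ rate can be attained in polynomial time. Finally, Theorem 5.1 uses an adaptive adversary, so robustness to oblivious adversaries may be cheaper.

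## A. Omitted Proofs

### A.1. Proof of Lemma 4.1

We use induction on the length of the list. For the empty list, $\xi$ is constant and both sides vanish.

Suppose $S$ is appended to $\mathcal A$. Let $a=\sum_{S'\in\mathcal A}\chi_{S'}$, and let $\xi,\xi'$ be independent noises for $\mathcal A$. Put $x=a+\xi+2\chi_S$ and $x'=a+\xi'+\chi_V$. Then $x\ge x'$ on $S$ and $x\le x'$ off $S$, so

$$x\vee x'=a+\chi_S+\zeta+\chi_V,\qquad x\wedge x'=a+\chi_S+\zeta'.$$

Here $\zeta$ equals $\xi$ on $S$ and $\xi'$ off $S$, and $\zeta'$ is defined the other way round. Both have the law of the noise for the longer list. Submodularity and subadditivity give

$$2\,\mathbf E\tilde g(a+\chi_S+\zeta)\le\mathbf E\tilde g(x)+\mathbf E\tilde g(x')\le2\,\mathbf E\tilde g(a+\xi)+2g(S).\qquad\square$$

### A.2. Proof of Lemma 4.3

Fix $i\in Q\in\mathcal P_k$, and condition on all noise except the value $a$ of $\xi^k$ on $Q$. Put $\varphi(a)=\tilde g_t(x)$. The set $I_Q$ does not depend on $a$. Neither does $\{x\ge u\}$ for $u\notin I_Q$. Since $\operatorname{sgn}(a-\frac12)$ has mean zero, the conditional mean of $r_k|Q|\hat y_i^k$ is

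$$L\,\mathbf E[\operatorname{sgn}(a-\tfrac12)\varphi(a)]=-\int_0^1\varrho'\varphi=\mathbf E\varphi'(a)-\varrho(0)\big(\varphi(1)-\varphi(0)\big).$$

Here $\varphi'=r_k\langle\nabla\tilde g_t(x),\chi_Q\rangle$, so $|\varphi'|\le8r_k$. The bias is therefore at most $8\varrho(0)\le8Le^{-L/2}\le\gamma/(32K)$.

Next, $\eta|\hat y_i^k|\le10\eta DL/r_K\le20L^{-3}$ and $\|w\|_\infty\le1$, so $\|d^k\|_\infty\le1$. Finally, $u\in I_Q$ has probability at most $r_k|Q|/D$, so $\mathbf E_t(\hat y_i^k)^2\le100DL^2/r_k$. The last claim follows from $\eta DL^2=\gamma$. □

### A.3. Proof of Lemma 4.4

Fix $k$ and drop the superscript. Let $P_t$ be $\Pi_{k-1}$ at the start of round $t$. Step 5 gives $(I-P_{t+1})U_{t+1}=(I-P_{t+1})(W_t-e_t)$. Since $U_1=0$,

$$\sum_{t\le\tau}(I-P_t)d_t=(I-P_\tau)W_\tau+\sum_{t<\tau}(P_{t+1}-P_t)W_t+\sum_{t<\tau}(I-P_{t+1})e_t.$$

We have $\|W_t\|_\infty\le2L$. If the cell of $i$ shrinks from $Q$ to $Q'$ in round $t$, then

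$$|((P_{t+1}-P_t)W_t)_i|\le4L\big(1-|Q'|/|Q|\big)\le4L\log(|Q|/|Q'|).$$

These terms sum to at most $4L\log N$. Also $\|(I-P_{t+1})\chi_B\|_\infty\le1$. Summing over $k$ and using $\eta\gamma H\ge L^3$, we get

$$\sum_{t\le\tau}\sum_k\langle\chi_B,(I-\Pi_{k-1})d^k\rangle\le4KL(1+\log N)|B|+\eta F_{\tau-1}\le\eta\Big(\frac{\gamma|B|H}{16}+F_{\tau-1}\Big).$$

On the other hand, $\sum_k(I-\Pi_{k-1})\Pi_k=I-\Pi_0$ and $\Pi_0(w-y_t)=0$. By Lemma 4.3 and $\langle y_t,\chi_B\rangle\le g_t(B)$, the $t$-th term on the left has conditional mean at least $\eta(\gamma|B|-g_t(B)-\gamma|B|/16)$. Take expectations and use $\tau\le H$. □

### A.4. Proof of Lemma 4.5

The sum $\sum_kr_k|\mathcal A_k|$ is initially at most $1$. Its expected total increase is at most $H\sum_k4r_kp_k=4KD/L^3$. Markov's inequality gives the first claim.

Let $g^+=g+\epsilon\,\mathbf 1[S\text{ is nontrivial}]$. This function is submodular and takes values in $[\delta,11]$ on nontrivial sets. Write $\mathrm{Av}[\cdot]=H^{-1}\mathbf E\sum_{t\le\tau_0}(\cdot)$, and put $a=\mathrm{Av}[\tilde g^+(x)]$ and $b=\mathrm{Av}[\tilde g^+(v)]$. Since $z=x-v$,

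$$\delta\,\mathrm{Av}[\operatorname{osc}z]\le a+b.\tag{4}$$

*Cost of smoothing.* By Lemma 4.1 and subadditivity,

$$\mathbf E_t\tilde g^+(v)\le\sum_kr_k\sum_{S\in\mathcal A_k}g^+(S).$$

The right side is nondecreasing in time and is initially at most $11\delta$. Its expected increase in one round is at most $\sum_k2r_kp_kD^{-1}\mathbf E_t[\tilde g^+(x)+\tilde g^+(v)]$. Hence $b\le11\delta+L^{-2}(a+b)$, and so

$$b=O(\delta+L^{-2}a).\tag{5}$$

*Entropy of the partitions.* Let $Q_k(i)$ be the cell of $\mathcal P_k$ containing $i$, and put $\Phi=\sum_{k=1}^K\sum_i\log|Q_k(i)|\in[0,NL^2]$. When a cell $Q\ni i$ is refined, the term of $i$ drops by at least the fraction of $Q$ that is separated from $i$.

Given $x$ and $v$, Step 4 separates $i,j\in Q\in\mathcal P_k$ with probability at least

$$p_k\max\{|x_i-x_j|,|v_i-v_j|\}/D\ge p_k|z_i-z_j|/(2D).$$

By Jensen's inequality, $\Phi$ drops in conditional expectation by at least $(2HL^3)^{-1}\sum_k\|(I-\Pi_k)z\|_1/r_k$. Therefore

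$$\mathrm{Av}\Big[\sum_{k=1}^K\|(I-\Pi_k)z\|_1/r_k\Big]\le2NL^5.\tag{6}$$

Put $z^k=r_k\sinh U^k$. By Step 5, $z^k$ is constant on the cells of $\mathcal P_k$ and sums to zero on each cell of $\mathcal P_{k-1}$. Thus $z^k=\Pi_k(I-\Pi_{k-1})z$. With $G=\sum_{k,i}\cosh U_i^k$, we obtain

$$G\le KN+\sum_k\|(I-\Pi_{k-1})z\|_1/r_k.$$

The term $k=1$ is at most $2N\operatorname{osc}z$. By (4) and (6),

$$\gamma\,\mathrm{Av}[G]=O\big(L^3\delta+L^{-2}(a+b)\big).\tag{7}$$

*Potential.* Let $\Psi=\sum_{k,i}r_k\cosh U_i^k$, which is initially at most $N$. Define

$$\psi_k(s)=r_k\cosh(\operatorname{clip}_ks)+M|s-\operatorname{clip}_ks|.$$

This function is convex, is at most $r_k\cosh s$, and has derivative $r_k\sinh(\operatorname{clip}_ks)$. The shift in Step 5 therefore minimizes $\sum_{i\in Q}\psi_k(W_i^k-s)$. Comparing with the shift $0$ gives

$$\Psi_{t+1}+\eta M(F_t-F_{t-1})\le\sum_{k,i}r_k\cosh W_i^k\le\Psi_t+\sum_k\langle z^k,d^k\rangle+2\sum_{k,i}r_k(d_i^k)^2\cosh U_i^k.$$

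By Lemma 4.3 and $\sum_k\|z^k\|_1\le G$, the right side has conditional mean at most $\Psi_t+\eta\langle z,w-y_t\rangle+O(\eta\gamma G)$.

We have $\langle z,w\rangle\le\delta L^{-2}\operatorname{osc}z$. By convexity and $|g_t-g|\le4C_t$,

$$\langle z,y_t\rangle\ge\mathbf E_t[\tilde g_t(x)-\tilde g_t(v)]\ge\mathbf E_t[\tilde g(x)-\tilde g^+(v)]-8DC_t.$$

Sum over $t\le\tau_0$, divide by $\eta H\ge N/\delta$, and use (4), (5) and (7). This gives

$$\mathrm{Av}[\tilde g(x)]+\frac MH\mathbf EF_{\tau_0}\le O\big(L^3\delta+C/h+L^{-2}a\big).\tag{8}$$

Since $a\le\mathrm{Av}[\tilde g(x)]+\epsilon D$, inequality (8) implies $a=O(L^3\delta+C/h+\epsilon D)$. Substitute this into (8) and multiply by $h$. The claim follows because $h\,\mathrm{Av}[\tilde g(x)]=\mathbf E\sum_{t\le\tau_0}g(S_t)$. □

### A.5. Proof of Proposition 4.6

If stage $j$ uses the fallback, its regret is at most $\bar R<\rho_j$. Otherwise fix a comparator $A$. Consider a run of actual length $\tau$, and put $B=A\triangle Z$.

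By (3) and the alarm rule, its expected regret against $Z$ is at most $\frac14\mathbf E\sum_{t\le\tau}Y_t\le(\Gamma+10)/4$. The alarm rule also gives $F_{\tau-1}\le D\Gamma/M$. This equals $L\Gamma$ in a search run. In a monitoring run it is at most $L\Gamma+De^{-L}\Gamma\le L\Gamma+\gamma H/8$.

By (2) and Lemma 4.4, which is needed only if $B\ne\emptyset$, the expected regret of the run against $A$ is at most

$$2L\Gamma-\gamma|B|\,(\mathbf E\tau-H/4).\tag{9}$$

When $D=L$, we have $\gamma nH\le\Gamma$. So the search costs $O(L^3\Gamma)$.

During monitoring, $B$ and $\gamma$ are fixed. Let $H_1,\dots,H_m$ be the nominal lengths of the runs, and $\tau_1,\dots,\tau_m$ their actual lengths. A success doubles the nominal length and a failure halves it. In both cases,

$$\tau_l-H_l/4\ge(H_{l+1}-H_l)/2\qquad(l<m).$$

Hence $\sum_{l\le m}(\tau_l-H_l/4)\ge-H_1/2$, and the second terms of (9) contribute at most $\Gamma$ in total.

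Every monitoring run starts with $s^+-s^-\ge s^+/2$, so it can succeed only if $2^{s^+/2}\le T$. Thus $m=O(\log T)$, and the stage costs $O(L^3\Gamma+L\Gamma\log T)=O(\rho_j)$. □

### A.6. Proof of Proposition 4.7

We may assume that the stage does not use the fallback. Extend the game beyond $T$ by uncorrupted rounds. We analyze runs with alarms ignored, which agree with the true runs until the first alarm.

*Progress of the search.* Let $q_i=\bar f(Z)-\bar f(X^*)$ at the start of search run $i$. Lemma 4.5 applies with $\epsilon\le\delta_i+2q_i$ and $M/D=1/L$, and it gives $\mathbf E\tau_0\ge H/2$. Lemma 4.4 with $B=X^*\triangle Z$, together with (2), gives

$$\mathbf EF_{\tau_0}\ge q_iH/2-4C-\delta_ih.$$

Inserting this into Lemma 4.5 yields, for large $c_0$,

$$\mathbf E\sum_{t\le\tau_0}g(S_t)\le-\frac{q_iH}{4L}+O(L^3\delta_ih+C).$$

By (3) and $C\le N^2/\delta$, there is an absolute constant $c\ge1$ with

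$$\mathbf Eq_{i+1}\le\Big(1-\frac1{16L}\Big)\mathbf Eq_i+cL^2\frac{\delta_i^2}{\delta}.$$

Since $\delta_{i+1}^2\ge(1-\frac1{32L})\delta_i^2$, induction gives $\mathbf Eq_i\le32cL^3\delta_i^2/\delta$. For $i\ge L^2$ we have $\delta_i=\delta$. So the final candidate differs from $X^*$ with probability $O(L^3\delta/\Delta)=O(1/L)$.

*Alarms.* For a run with accuracy $\delta'$, put $\beta=L^3\delta'h+C+\epsilon H\ge1/\delta'$. Since $0\le g^+\le g+\epsilon$, Lemma 4.5 shows that both $\mathbf E\sum_tg^+(S_t)$ and $(M/D)\mathbf EF_{\tau_0}$ are $O(\beta)$.

The expected number of nontrivial probes is thus $O(\beta/\delta')=O(\beta^2)$. By Doob's inequality, the martingale $\sum_{s\le t}(Y_s-g_s(S_s))$ has expected maximum $O(\beta)$. As $g_s\le g^+ +4C_s$, Markov's inequality bounds the probability of an alarm by $O(\beta/\Gamma)$.

In a search run, the bound on $\mathbf Eq_i$ gives $\mathbf E\beta=O(N^2L^{13}/\delta)$. So the whole search raises an alarm with probability $O(1/L)$.

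*Monitoring.* If $Z=X^*$, then $\epsilon=0$, and each run fails with conditional probability at most $p=O(L^{-2})$. The loop ends only if, for some $m$, more than $m/3$ of the first $m$ runs fail. This has probability at most $\sum_{m\ge1}2^mp^{m/3}=O(L^{-2/3})$. □

### A.7. Proof of Lemma 4.10

For $x\in\mathbb R_+^d$ and a set function with $\varphi(\emptyset)=0$, let $\tilde\varphi(x)=\int_0^\infty\varphi(\{x\ge u\})\,du$. Draw $x$ from the density $p\propto e^{-\tilde q}$ on $\mathbb R_+^d$. Order its coordinates as $x_{\sigma_1}>\dots>x_{\sigma_d}$. Put $S_i=\{\sigma_1,\dots,\sigma_i\}$ and $l_i=x_{\sigma_i}-x_{\sigma_{i+1}}$, with $l_d=x_{\sigma_d}$. Then $\tilde\varphi(x)=\sum_il_i\varphi(S_i)$.

It follows that the chain $(S_i)$ has probability proportional to $\prod_{i=1}^d1/q(S_i)$, so it is Markov. Moreover, the variables $E_i=q(S_i)l_i$ are i.i.d. standard exponentials, independent of the chain.

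Define $m(S)=\mathrm{Prob}[S_{|S|}=S]/q(S)$ for $S\ne\emptyset$, and $m(\emptyset)=0$. Then $\sum_Sm(S)q(S)=d$ and $\sum_Sm(S)\le\sum_i1/(\lambda i)$.

*A separating functional.* The derivative of $\tilde\varphi$ in direction $\chi_A$ is

$$\partial\tilde\varphi=\sum_{i:\sigma_i\in A}\big(\varphi(S_i)-\varphi(S_{i-1})\big).$$

It is at most $\varphi(A)$ when $\varphi$ is submodular. Put

$$Y=\partial\tilde q,\qquad a=\mathbf E[Y_+],\qquad\kappa=\tfrac12(1+\mathbf 1[Y\ge0]),\qquad\mathcal L(\varphi)=\mathbf E[\kappa\,\partial\tilde\varphi].$$

Decompose the orthant into rays in direction $\chi_A$. On each ray, $p$ is log-concave, decays exponentially, and satisfies $p'=-Yp$. Hence $\int pY\ge0$ and $\int pY_+=\max p$ on each ray. So $\mathcal L(q)\ge a/2$, whereas $\mathcal L(q')\le-\epsilon/2$.

Let $c_i=\mathbf E[\kappa\mathbf 1[\sigma_i\in A]\mid S_{i-1},S_i]$ and $c_{d+1}=0$. Then $c_i\in[0,1]$ and $\sum_ic_i\le|A|$. Put $\alpha_i=\mathbf E[c_i\mid S_i]$ and $\beta_i=\mathbf E[c_{i+1}\mid S_i]$. Define a set function by $J(S_i)=q(S_i)(\alpha_i-\beta_i)$ and $J(\emptyset)=0$.

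Summation by parts gives $\mathcal L(\varphi)=\sum_Sm(S)J(S)\varphi(S)$. By the Cauchy–Schwarz inequality,

$$\|q-q'\|_m^2\ge\frac{(a+\epsilon)^2}{4\|J\|_m^2},\qquad\text{where }\|J\|_m^2=\mathcal L(J).\tag{10}$$

*Concentration of $\tilde J$.* With one more independent exponential $E_0$, we have $\tilde J(x)=M^--M^++E_0\beta_0$, where

$$M^-=\sum_{i=1}^d(E_i\alpha_i-c_i),\qquad M^+=\sum_{i=0}^{d-1}(E_i\beta_i-c_{i+1}).$$

For $|\theta|\le1/2$ and $c\in[0,1]$, we have $e^{-(\theta+\theta^2)c}\le(1-\theta)^c\le1-\theta c$. By the Markov property,

$$\mathbf E\big[e^{\theta E_i\beta_i-(\theta+\theta^2)c_{i+1}}\mid S_0,\dots,S_i,E_0,\dots,E_{i-1}\big]\le\frac{1-\theta\beta_i}{1-\theta\beta_i}=1.$$

Thus $\mathbf Ee^{\theta M^+}\le e^{\theta^2|A|}$. The reversed chain gives the same bound for $M^-$. Taking $\theta=\pm1/(2\sqrt{|A|})$, we get

$$\mathrm{Prob}[|\tilde J(x)|>t]=O\big(e^{-t/(6\sqrt{|A|})}\big).\tag{11}$$

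*Integration by parts.* On each ray, extend $p\kappa$ by zero to the left. This function is unimodal, so its variation measure $\nu$ has mass $2\max p$. Integration by parts gives $\int p\kappa\,\partial\tilde J\le\int|\tilde J|\,d\nu$.

Convolve $\nu$ with the uniform law on $[0,s]$, where $s=1/(dG)$, and write the resulting density as $\rho p$. Since $Y\le G$, for almost every $t$,

$$\rho(t)p(t)=\frac{\nu([t-s,t])}{s}\le\frac2s\sup_{[t-s,t]}p\le6dG\,p(t).$$

Since $|J|\le G$, a shift by at most $s$ changes $\tilde J$ by at most $2$. Integrating over the rays gives

$$\mathcal L(J)\le\mathbf E[\rho\,(|\tilde J|+2)],\qquad\mathbf E\rho=2a,\qquad0\le\rho\le6dG.$$

Let $t_0=6\sqrt{|A|}\log(e+dG/\epsilon)$. By (11),

$$\mathcal L(J)\le2a(t_0+2)+6dG\,\mathbf E(|\tilde J|-t_0)_+=O\big(t_0(a+\epsilon)\big).$$

Substituting into (10) proves the lemma. □

### A.8. Proof of Proposition 4.8

Let $g=f^Z$, so $g\ge\Delta$ on nonempty subsets of $[n]$.

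*Construction.* Fix a power of two $k<2n$, and put $\lambda=\Delta/(4k)$. Draw a uniformly random $R_0\subseteq[n]$ of size $\lceil n/k\rceil$. Halve it recursively to get a binary tree whose leaves are singletons.

We assign a set $U_R$ to each node $R$, from the root downwards. Let $U_R^\uparrow$ be the set assigned to the parent of $R$, or $[n]$ at the root. Let $U_R$ minimize

$$g(S)+\lambda|S|-\Delta|S\cap R|\qquad\text{over }S\subseteq U_R^\uparrow.$$

Comparison with $\emptyset$ shows that $g(U_R)\le\Delta|R|$ and $|U_R|\le4k|R|$. It also shows that $U_R=\emptyset$ at every leaf.

For $B\subseteq U_R^\uparrow\setminus U_R$, put

$$q_R(B)=g(U_R\cup B)-g(U_R)+2\lambda|B|-\Delta|B\cap R|.$$

This function is submodular, and $\lambda|B|\le q_R(B)\le n+2$ by the choice of $U_R$. Let $m_R$ be its weights from Lemma 4.10, or zero if its ground set is empty. For each $R$ and $B$, add weight $m_R(B)$ to each of the four sets $Z\cup S$ and $Z\setminus S$, where $S\in\{U_R\cup B,U_R\}$. Let $\omega_0$ be these weights, averaged over $R_0$ and summed over $k$.

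*Cost.* The gaps of the four sets sum to $g(U_R\cup B)+g(U_R)\le q_R(B)+3\Delta|R|$. Since $|U_R^\uparrow|=O(k|R|)$, node $R$ costs at most

$$|U_R^\uparrow|+3\Delta|R|(1+\log n)/\lambda=O(k|R|\log2n).$$

Summing over the nodes and over $k$ gives $\sum_X\omega_0(X)(f(X)-f(Z))=O(n\log^32n)$. The total mass of $\omega_0$ is $\mathrm{poly}(n)/\Delta$.

*Separation.* Suppose $Z$ is not the unique minimizer of $f'$, and let $g'=(f')^Z$. By (2), some nonempty $A$ has $g'(A)\le0$. Take $k$ with $k/2<|A|\le k$. With probability at least $1-e^{-1/2}$, there is an element $i\in A\cap R_0$.

For the nodes $R$ on the path from the root to $\{i\}$, the sets $A_R=A\cap(U_R^\uparrow\setminus U_R)$ partition $A$. Define $q'_R$ like $q_R$, with $g'$ in place of $g$. Submodularity gives

$$g'(U_R\cup A_R)-g'(U_R)\le g'(A\cap U_R^\uparrow)-g'(A\cap U_R).$$

The right sides telescope to $g'(A)$. The element $i$ lies in every $R$ on the path and in one $A_R$. Hence

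$$\sum_Rq'_R(A_R)\le g'(A)+2\lambda|A|-\Delta\le-\Delta/2.$$

So some node has $q'_R(A_R)\le-\Omega(\Delta/\log2n)$. Lemma 4.10 then gives

$$\|q_R-q'_R\|_{m_R}^2=\Omega\Big(\frac{\Delta}{\sqrt n\log^2(2n/\Delta)}\Big).$$

Each value $q_R(B)-q'_R(B)$ is a signed sum of the values of $f-f'$ at the four sets above. The same lower bound therefore holds, up to a constant, for $\|f-f'\|_{\omega_0}^2$. Rescaling $\omega_0$ finishes the proof. □

### A.9. Proof of Theorem 5.1

The constants $0$ and $1$ and the functions $\mathbf 1[X\ne\emptyset]$, $\mathbf 1[i\in X]$, $\mathbf 1[i\notin X]$ and $\mathbf 1[i\in X,j\notin X]$ are submodular. Every mean function in this and the next subsection is a convex combination of them. We draw $f_t$ from that mixture, so the feedback is Bernoulli. For means in $[1/4,3/4]$, we use $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$.

The stochastic instance has mean $\bar f(X)=\frac12+\Delta\mathbf 1[X\ne\emptyset]$. Fix an integer $s$ with $\bar R/\Delta<s\le T/2$. Let $N_s$ be the expected number of nonempty actions in rounds $s+1,\dots,2s$ on this instance. We claim that

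$$N_s\ge n^2/(64800\Delta^2).\tag{12}$$

There are at least $\lfloor\log_2(\Delta T/(2\bar R))\rfloor$ disjoint windows of this form, so (12) implies the theorem.

Suppose (12) fails. An adversary draws $\theta\in\{0,1\}^n$ uniformly. Let $\mu_t$ and $\Sigma_t$ be the posterior mean and covariance of $\theta$ given the earlier actions and observations. The adversary uses mean $\bar f$ up to round $s$, and zero costs after round $2s$. In between, it uses the mean

$$\bar f(X)-\frac{90\Delta}{n}\langle v_t,\chi_X\rangle,\qquad v_t=(I+\Sigma_t)^{-1}(\theta-\mu_t).$$

Since $\|v_t\|_1\le\sqrt n\|v_t\|_2\le n$, this is a valid mixture with values in $[1/4,3/4]$. The posterior mean of $v_t$ is zero. Hence, averaged over $\theta$, the actions and observations up to round $2s$ have exactly their law under the stochastic instance.

We have $\Sigma_t(I+\Sigma_t)^{-2}\preceq I/4$. So an observation in the window carries conditional mutual information at most $10800\Delta^2/n$ about $\theta$, and none if $X_t=\emptyset$. The total is at most $n/6$. The expected posterior entropy therefore stays above $n/2$.

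Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_t$, whose sum is at most $n/4$. Add independent uniform noise on $[0,1]^n$ to $\theta$ and apply the Gaussian maximum-entropy bound. This shows that the posterior entropy is at most

$$\frac n2\log\frac{\pi e}{6}+\frac12\sum_i\log(1+12\lambda_i)\le0.18n+\frac n8+\frac{11}2\sum_i\frac{\lambda_i}{1+\lambda_i},$$

where we used $\log(1+12\lambda)\le\lambda+11\lambda/(1+\lambda)$. Consequently

$$\mathbf E\langle v_t,\theta\rangle=\mathbf E\sum_i\frac{\lambda_i}{1+\lambda_i}\ge\frac n{30}.$$

The set with indicator $\theta$ thus has expected total cost at most $s+2\Delta s-3\Delta s$, while the player's is at least $s$. For some fixed $\theta$, the regret is at least $\Delta s>\bar R$, a contradiction. □

### A.10. Proof of Theorem 5.2

Write $p=|X|/n$. The instance has mean

$$\bar f(X)=\tfrac12+\Delta\mathbf 1[X\ne\emptyset]+\sqrt n\,\Delta\,p(1-p).$$

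Its minimizer is $\emptyset$ and its gap is $\Delta$. For $|A|=n/2$, put $a=2|X\cap A|/n$ and $b=2|X\setminus A|/n$, and define

$$\bar f_A(X)=\tfrac12-2\Delta+\Delta\mathbf 1[X\ne\emptyset]+\frac{\sqrt n\,\Delta}{2}\big(a(1-a)+b(1-b)\big)+\frac{4\Delta}{n}|X\triangle A|.$$

All of these are valid mixtures with values in $[1/4,3/4]$. We have $\bar f_A(\emptyset)-\bar f_A(A)=\Delta$. With $z=(a-b)/2$,

$$\bar f(X)-\bar f_A(X)=\sqrt n\,\Delta z^2+4\Delta z.$$

Let $A$ be uniformly random, and put $s=\min\{|X|,n-|X|\}$. Up to sign, $nz$ is a sum of $s$ balanced signs sampled without replacement. Its even moments are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). So $\mathbf E(nz)^2\le s$ and $\mathbf E(nz)^4\le3s^2$, which gives

$$\mathbf E_A\big(\bar f(X)-\bar f_A(X)\big)^2\le\frac{35\Delta^2s}{n^2}\le\frac{70\Delta}{n^{3/2}}\big(\bar f(X)-\bar f(\emptyset)\big).$$

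Let $\mathrm{KL}_A$ be the divergence between the laws of the history under $\bar f$ and under $\bar f_A$. By the chain rule, some $A$ satisfies $\mathrm{KL}_A=O(\Delta n^{-3/2}R_T(\bar f))$.

Apply the Bretagnolle–Huber inequality to the event that $\emptyset$ is played at least $T/2$ times. It gives

$$R_T(\bar f)+R_T(\bar f_A)\ge\frac{\Delta T}{4}e^{-\mathrm{KL}_A}.$$

The left side is $O(T^\alpha)$ uniformly over the finitely many $A$. Hence $\mathrm{KL}_A\ge(1-\alpha)\log T-O(1)$, and the theorem follows. □
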